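\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathcal{M}_{\mathbf{G}}^{\varepsilon}}
\newcommand{\ext}{\operatorname{ext}}

\title{Extreme Posteriors and Semi-Chains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xu and Zhao that the extreme posteriors under graph-based inferential privacy are those generated by strongly connected semi-chains. When a posterior is perturbed multiplicatively, each binding privacy constraint says only that the perturbation is equal at the two ends of an edge. Both directions of the theorem follow from this observation. The proof uses no linear programming, spanning trees or cycle conditions, and relies on no outside result. A brief proof of the accompanying unfolding theorem is also given.
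\end{abstract}

\tableofcontents

\section{Introduction}

An institution that publishes data must balance the value of what it reveals against the privacy of the people concerned. Once a privacy standard is fixed, one wants to know the most informative disclosures that meet it.

The question is naturally posed in terms of posterior beliefs (cf.\ \citealt{blackwell}; \citealt{kg}). Differential privacy confines posteriors to a polytope, and the most informative private signals induce only its extreme points (cf.\ \citealt{sy}; for metric privacy, see \citealt{fmpd}). When every pair of states is protected, these points correspond to the two-valued staircase patterns of \citet{kov}; see also \citet{npl}. \citet{xz} allow the protected pairs to form any connected graph. Their main theorem identifies the extreme posteriors with certain layerings of the graph, called strongly connected semi-chains.

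Our purpose is to prove that theorem more simply (Theorem~\ref{thm:main}). The original proof, the only one we know for general graphs, has four stages. It encodes a posterior by a matrix and determines which matrices arise (their Lemma~2). It uses the theory of basic feasible solutions to turn independent binding constraints into a spanning tree (their Lemma~3). It checks that the weights given by a semi-chain sum to zero around every cycle (their Lemma~6). Finally, it builds the levels by induction along the tree.

None of these stages is needed. We write a split of the posterior $\mu$ as $(1\pm g)\mu$. The prior, the posterior and the privacy parameter then cancel from each binding constraint, leaving $g(\theta)=g(\theta')$. So $\mu$ can be split exactly when the binding edges fail to connect the states. The levels need no construction, since they are the level sets of $\mu/\mu_0$, where $\mu_0$ is the prior. We also prove the second main result of \citet{xz}, which generates all semi-chains from those with two levels (Theorem~\ref{thm:unfold}). There we keep their folding map and only shorten the verification.

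Testing extremality by a two-sided perturbation is a standard technique, and the connectivity criterion has known additive counterparts. \citet{farmer} characterizes the extreme points of the unit ball of Lipschitz functions. \citet[Theorem~2]{mp}, following \citet{weaver}, prove the finite case: in one direction they propagate a perturbation along binding edges, as we do, and in the other they build a perturbation by minimizing slack over paths. The integer labelings that describe strongly connected semi-chains also index the facets of symmetric edge polytopes \citep[Theorem~3.1]{hjm}; that argument uses reflexivity of the polytope and a count of independent vertices. These results concern a convex set related to ours by a logarithm, which is not affine, so applying them would require a further argument. We work with the posteriors directly.

\section{Graph-Based Inferential Privacy}

We use the model of \citet{xz}.

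\emph{States.} The set $\Theta=\{\theta_1,\dots,\theta_J\}$ is finite, and the prior $\mu_0\in\Delta(\Theta)$ has full support.

\emph{Privacy.} The protected pairs are the edges of a connected, undirected, loopless graph $\G$ on $\Theta$. We write $(\theta,\theta')\in\G$ for either orientation of an edge. The feasible posteriors form the convex set
\begin{equation}\label{eq:M}
\M:=\left\{\mu\in\Delta(\Theta):\ \frac{\mu(\theta)}{\mu_0(\theta)}\le e^{\varepsilon}\,\frac{\mu(\theta')}{\mu_0(\theta')}\ \text{ for all }(\theta,\theta')\in\G\right\},
\end{equation}
and $\ext\M$ denotes its set of extreme points. As is implicit in the original statement, $\varepsilon>0$ and $J\ge2$.\footnote{If $\varepsilon=0$ or $J=1$, then $\M=\{\mu_0\}$ and there is nothing to characterize.}

\emph{Signals.} A signal is private if its posterior lies in $\M$ almost surely. If $\Theta$ is a product set and edges join states that differ in one coordinate, this is differential privacy \citep{dmns}. The complete graph gives inferential privacy \citep{gk}.

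\subsection{Notation}

An \emph{ordered partition} $(\Theta_l)_{l=1}^L$ is a list of disjoint nonempty sets, called \emph{levels}, whose union is $\Theta$. We set $\Theta_l=\emptyset$ for $l>L$. An edge joining $\Theta_l$ to $\Theta_{l'}$ has \emph{span} $|l-l'|$.

\begin{definition}[Semi-Chain]
An ordered partition with $L\ge2$ levels is an $L$-semi-chain if every edge of $\G$ has span at most one. It is strongly connected if the edges of span one connect all of $\Theta$.
\end{definition}

\section{Extreme Points of the Feasible Set}

Every $\mu\in\M$ has full support, because by \eqref{eq:M} a zero at one state would spread to its neighbors and hence to all of $\Theta$. Any $\mu$ with full support can be written uniquely as
\[
\mu(\theta)=c\,e^{\varepsilon h(\theta)}\mu_0(\theta),\qquad c>0,\quad h:\Theta\to\mathbb{R},\quad \min h=1.
\]
We call $h$ the \emph{height} of $\mu$. In this notation, $\mu\in\M$ if and only if
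\begin{equation}\label{eq:lip}
|h(\theta)-h(\theta')|\le1\quad\text{for all }(\theta,\theta')\in\G.
\end{equation}
An edge is \emph{tight} if it satisfies \eqref{eq:lip} with equality.

\subsection{Extreme Posteriors and Semi-Chains}

\begin{theorem}[\citealp{xz}, Theorem 1]\label{thm:main}
A distribution $\mu\in\Delta(\Theta)$ belongs to $\ext\M$ if and only if there is a strongly connected semi-chain $(\Theta_l)_{l=1}^L$ such that
\begin{equation}\label{eq:post}
\mu(\theta)=\frac{e^{l\varepsilon}\mu_0(\theta)}{\sum_{k=1}^L e^{k\varepsilon}\mu_0(\Theta_k)}\qquad\text{for all } l \text{ and all }\theta\in\Theta_l.
\end{equation}
\end{theorem}

Formula \eqref{eq:post} says that $h=l$ on $\Theta_l$. In particular, the posterior and the semi-chain determine each other. Xu and Zhao state the theorem through the matrix $w_{ij}=h(\theta_j)-h(\theta_i)$, which is required to be $0$ within a level and $1$ from each level to the next. Since $\min h=1$, this is the same condition.

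The proof is in Appendix~\ref{app}. Intuitively, a tight edge has used its whole privacy allowance, so no further disclosure may distinguish its ends. If tight edges connect all states, nothing more can be disclosed. Otherwise one can still give a very noisy report of whether the state lies in a given component.

For example, take differential privacy on $\Theta=\{0,1\}^2$. With height $h(x,y)=1+x$, only the edges that change $x$ are tight. A noisy report of $y$ remains feasible, and the posterior is not extreme. With $h(x,y)=1+x+y$, all four edges are tight and the posterior is extreme.

\subsection{Semi-Chains and Unfolding}

\begin{definition}[Unfolding]
Let $(\Theta_l)_{l=1}^L$ be a semi-chain, and split $\Theta_2$ into nonempty sets $A$ and $B$ so that no edge joins $A$ to $B\cup\Theta_3$. The ordered partition $(A,\Theta_1,B,\Theta_3,\dots,\Theta_L)$ is an upward unfolding. A downward unfolding is the same operation with the order of levels reversed.\footnote{In the downward condition printed in Definition~8 of \citet{xz}, $\Theta_L$ should read $\Theta_{L-2}$. We use the mirror image of the upward condition, as their theorem intends.}
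\end{definition}

\begin{theorem}[\citealp{xz}, Theorem 2]\label{thm:unfold}
For $L\ge3$, the (strongly connected) $L$-semi-chains are exactly the ordered partitions produced by $L-2$ successive upward unfoldings of a (strongly connected) $2$-semi-chain. The same holds for downward unfoldings.
\end{theorem}

Together, the two theorems generate every extreme posterior from the cuts of $\G$ whose crossing edges connect all states.

\section{Discussion and Future Work}

The proof of Theorem~\ref{thm:main} separates the roles of the assumptions. Its first step shows that a feasible posterior is extreme exactly when the edges with a binding constraint connect $\Theta$. The same argument applies if each edge has its own positive privacy parameter. A common parameter is needed only in the second step, where it makes the heights integers.

Finiteness of $\Theta$ allows one small perturbation to respect all slack constraints at once. On an infinite graph the slack need not be bounded away from zero, and extending the argument would require more care.

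\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{blackwell}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Dwork et~al.(2006)]{dmns}
Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 265--284.

\bibitem[Farmer(1994)]{farmer}
Farmer, J.~D. (1994). Extreme points of the unit ball of the space of Lipschitz functions. \emph{Proceedings of the American Mathematical Society} 121, 807--813.

\bibitem[Fernandes et~al.(2022)]{fmpd}
Fernandes, N., A. McIver, C. Palamidessi, and M. Ding (2022). Universal optimality and robust utility bounds for metric differential privacy. In \emph{35th IEEE Computer Security Foundations Symposium}.

\bibitem[Ghosh and Kleinberg(2016)]{gk}
Ghosh, A. and R. Kleinberg (2016). Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508.

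\bibitem[Higashitani et~al.(2019)]{hjm}
Higashitani, A., K. Jochemko, and M. Micha{\l}ek (2019). Arithmetic aspects of symmetric edge polytopes. \emph{Mathematika} 65, 763--784.

\bibitem[Kairouz et~al.(2016)]{kov}
Kairouz, P., S. Oh, and P. Viswanath (2016). Extremal mechanisms for local differential privacy. \emph{Journal of Machine Learning Research} 17(17), 1--51.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem[Montrucchio and Pistone(2019)]{mp}
Montrucchio, L. and G. Pistone (2019). Kantorovich distance on a finite metric space. arXiv:1905.07547.

\bibitem[Nam et~al.(2026)]{npl}
Nam, S.-H., H.-Y. Park, and S.-H. Lee (2026). Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319.

\bibitem[Schmutte and Yoder(2022)]{sy}
Schmutte, I.~M. and N. Yoder (2022). Information design for differential privacy. arXiv:2202.05452.

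\bibitem[Weaver(2018)]{weaver}
Weaver, N. (2018). \emph{Lipschitz Algebras} (2nd ed.). World Scientific.

\bibitem[Xu and Zhao(2025)]{xz}
Xu, Z. and W. Zhao (2025). Privacy structure and Blackwell frontier. arXiv:2511.10226.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: a posterior $\mu\in\M$ is extreme if and only if its tight edges connect $\Theta$.}

The point $\mu$ fails to be extreme exactly when it is the midpoint of two distinct points of $\M$. Since $\mu$ has full support, such points have the form $(1\pm g)\mu$, with $g:\Theta\to\mathbb{R}$ nonzero and $\mathbb{E}_\mu[g]=0$. Their privacy constraints read
\begin{equation}\label{eq:split}
1\pm g(\theta)\ \le\ e^{\varepsilon(1+h(\theta')-h(\theta))}\,\bigl(1\pm g(\theta')\bigr),\qquad(\theta,\theta')\in\G,
\end{equation}
with the same sign on both sides. If $h(\theta)-h(\theta')=1$, the exponential equals $1$, and the two inequalities say precisely that $g(\theta)=g(\theta')$. The remaining inequalities in \eqref{eq:split}, and the conditions $1\pm g\ge0$, are finitely many and strict at $g=0$. They therefore hold after $g$ is scaled down.

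Thus $\mu$ fails to be extreme if and only if some nonzero $g$ with $\mathbb{E}_\mu[g]=0$ is constant along tight edges. If the tight edges connect $\Theta$, no such $g$ exists, since a constant with mean zero is zero. If they leave a component $A\ne\Theta$, take $g=\mathbf{1}_A-\mu(A)$.

\emph{Step 2: reading off the levels.}

``If''. Under \eqref{eq:post}, $h=l$ on $\Theta_l$, so $|h(\theta)-h(\theta')|$ is the span of the edge $(\theta,\theta')$. The semi-chain property gives \eqref{eq:lip}, and strong connectedness says that the tight edges connect $\Theta$. By Step~1, $\mu\in\ext\M$.

``Only if''. By Step~1, every state is reached from a minimizer of $h$ by a path of tight edges. Along such a path $h$ starts at its minimum $1$ and moves in steps of $\pm1$. Hence $h(\Theta)=\{1,\dots,L\}$ for some $L$, and $L\ge2$ because $J\ge2$ forces at least one tight edge. The sets $\Theta_l:=h^{-1}(l)$ satisfy \eqref{eq:post} and form a semi-chain by \eqref{eq:lip}. Its edges of span one are the tight edges, so it is strongly connected.
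\end{proof}

\subsection*{Proof of Theorem~\ref{thm:unfold}}

\begin{proof}
For an ordered partition $P=(\Theta_l)_{l=1}^L$ with $L\ge3$, define its fold
\[
P':=(\Theta_2,\ \Theta_1\cup\Theta_3,\ \Theta_4,\dots,\Theta_L),
\]
and consider the condition
\begin{equation}\label{eq:noedge}
\text{no edge joins }\Theta_1\text{ to }\Theta_3\cup\dots\cup\Theta_L.
\end{equation}
By definition, $P$ is an upward unfolding of a semi-chain $C$ exactly when $C=P'$ and no edge joins $\Theta_1$ to $\Theta_3\cup\Theta_4$. The latter requirement may be replaced by \eqref{eq:noedge}, because a semi-chain $P'$ already excludes edges from $\Theta_1$ to $\Theta_l$ for $l\ge5$. Condition \eqref{eq:noedge} also holds whenever $P$ is a semi-chain.

Under \eqref{eq:noedge}, each edge lies inside $\Theta_1\cup\Theta_2$, where folding swaps the two levels, or inside $\Theta_2\cup\dots\cup\Theta_L$, where folding lowers every level by one. So every edge has the same span in $P$ and in $P'$. It follows that $P$ is a (strongly connected) semi-chain if and only if it is an upward unfolding of a (strongly connected) $(L-1)$-semi-chain. Induction on $L$ proves the upward statement. Reversing the order of levels preserves spans and gives the downward statement.
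\end{proof}

\end{document}
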